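# A Taut Hazard Rate Bound on Cache Hit Probability under Limited Prefetching

Claude

*Autonomous unpublished manuscript*

Panigrahy, Nain, Neglia and Towsley bounded the hit probability of every non-anticipative caching policy by that of the rule which always stores the objects with the largest hazard rates. That rule prefetches without limit, so the bound can lie far above what a policy with little or no prefetching achieves. We refine it under the same statistical assumptions: independent, stationary and ergodic request processes that have hazard rates. The idea is to replace each hazard rate by the slope of a taut string drawn along the inter-request time distribution. For every prefetching budget this gives an upper bound that never exceeds the hazard rate bound. For a cache holding $B$ equal size objects, a randomized policy that knows the request statistics and respects the budget attains a fraction $1-O(1/\sqrt B)$ of the new bound. The implied constant is absolute, and the order $1/\sqrt B$ is exact in the worst case. For policies that never prefetch, the new bound can be smaller than both the hazard rate bound and Bélády's bound by an arbitrarily large factor. We also treat variable size objects and derive closed forms for several renewal processes.

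## 1 Introduction

A cache stores a few objects out of a large catalog. Its quality is usually measured by the *hit probability*, the fraction of requests that find their object in the cache. An upper bound on this probability tells a designer how much a better policy could gain, but only if the bound is close to what the available policies can reach.

Many policies in use, including LRU, LFU and FIFO, are *demand* policies: an object enters the cache only when it is requested. Other policies also *prefetch*, and pay for it with extra traffic to the server.

### 1.1 Hazard rate based upper bound

Bélády's offline algorithm [4] bounds all demand policies, but it uses future requests. Panigrahy, Nain, Neglia and Towsley [17] gave a bound that uses only the request statistics. Their rule HR-E stores, at each instant, the $B$ objects with the largest hazard rates (HR). For independent, stationary and ergodic request processes, their main theorem states that
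$$h^\pi\le h^{HR}\quad\text{for every non-anticipative policy }\pi, \tag{1}$$
where $h^\pi$ and $h^{HR}$ are the hit probabilities of $\pi$ and of HR-E.

HR-E is itself non-anticipative, so (1) is exact when prefetching is unlimited [7]. A better bound must therefore depend on how much $\pi$ prefetches. The cost of prefetching is left for future work in [17]. Carrasco, Ferragut and Paganini [7] showed that demand policies approach $h^{HR}$ in a large scale limit, for renewal requests from a scale family with decreasing hazard rate. For other hazard rates they need not come close. This leads to our question. *Is there an explicit bound that is nearly attained for every prefetching budget and all the request processes covered by (1)?*

### 1.2 Our approach: taut hazard rate based upper bound

To collect a hit at a time of high hazard rate, a policy must either hold the object from its previous request or prefetch it. We charge $c\in[0,1]$ hits for each prefetch, and average the hazard rate over the stretches in which this charge makes holding preferable. The result is the *taut hazard rate* (TH). At $c=0$ it is the usual hazard rate. At $c=1$ it never increases between two requests.

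Let $h^{TH}(c)$ be the mean sum of the $B$ largest taut hazard rates, divided by the total request rate. Put
$$\Phi(\beta)=\inf_{0\le c\le 1}\{h^{TH}(c)+c\beta\},\qquad \rho_B=\max\Big\{\frac14,\ 1-\frac{\min\{40,\,1+\sqrt{\ln B}\}}{\sqrt B}\Big\}. \tag{2}$$
Let $h^*(\beta)$ be the best hit probability of a non-anticipative policy that makes at most $\beta$ prefetches per request in the long run. Policies may randomize, may use the request statistics, and may decline to store a requested object.

The contributions are as follows.

1. Under the assumptions of (1), we prove that for every $\beta\ge0$,
$$\rho_B\,\Phi(\beta)\le h^*(\beta)\le\Phi(\beta)\le h^{HR}.$$
This needs no renewal property, no monotonicity of the hazard rates and no limiting regime (Theorem 2).
2. We show that the worst-case relative gap between $\Phi$ and $h^*$ is of exact order $1/\sqrt B$ (Theorem 3).
3. We give two extensions.
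   - For variable size objects, the guarantee becomes $1-40\sqrt{s_{\max}/B}$, where $s_{\max}$ is the largest size (Theorem 4).
   - For independent non-stationary requests, a less explicit bound has the guarantee $\rho_B$ (Theorem 1).
4. We evaluate the bound for several renewal processes. We also give examples in which both $h^{HR}$ and Bélády's bound exceed $\Phi(0)$ by an arbitrarily large factor.

Sections 2 and 3 treat equal and variable size objects. Section 4 considers specific request processes, and Section 5 compares the bounds. Section 6 discusses earlier work and Section 7 concludes. Two proofs are given in the Appendix.

## 2 Equal Size Objects

There are $n$ objects of size one. The capacity $B$ is an integer with $1\le B<n$.

### 2.1 Number of Hits for General Object Arrival Processes

Object $i$ is requested at times $0<T_{i,1}<T_{i,2}<\cdots$, with finitely many requests on average in any bounded interval. The $n$ request processes are independent. We call $(T_{i,k},T_{i,k+1}]$ a *gap*, and write $F_{i,k}$ for the distribution function of its length given the requests for $i$ up to $T_{i,k}$. As in [17], hazard rates are assumed to exist: the law of $T_{i,1}$ and all $F_{i,k}$ are absolutely continuous. In this subsection they may have mass at infinity. The hazard rate at time $t=T_{i,k}+u$ of the gap is
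$$\lambda_i^*(t)=\frac{F'_{i,k}(u)}{1-F_{i,k}(u)}.$$

A *non-anticipative policy* stores at each time $t>0$ a set of at most $B$ objects. This set is a measurable function of $t$, of the requests made strictly before $t$, and of an independent random seed. The cache starts empty. A *sojourn* is a maximal interval during which an object is stored. We take sojourns to be of the form $(a,b]$, and require that almost surely finitely many start in any bounded interval. Let $\Pi$ be the set of these policies.

A sojourn $(a,b]$ of object $i$ is a *prefetch* if $i$ is not requested at time $a$. A *demand policy* makes no prefetches. Let $N^\pi(T)$ and $P^\pi(T)$ be the numbers of hits and prefetches up to time $T$.

A *decoupled policy* manages each object non-anticipatively, using only that object's requests and its own independent seed. It need not respect the capacity. The next lemma turns a decoupled policy that respects the capacity on average into a member of $\Pi$.

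**Lemma 1 (Enforcing the capacity).** *Consider a decoupled policy whose expected occupancy is at most $B$ at every time. Suppose that no fixed $t\ge0$ is an endpoint of a sojourn with positive probability. Then there is $\pi\in\Pi$ under which, for every object and every $T$, the expected numbers of hits and of prefetches up to $T$ are exactly $\rho_B$ times those under the decoupled policy.*

*If the objects have sizes $s_i\le1$, occupancy means total size, and $B>0$ is real, the same holds with $(1-40/\sqrt B)^+$ in place of $\rho_B$.*

The proof is in Appendix 8.1.

For $0<c\le1$, let $W_c(T)$ be the supremum of $\mathbb E[N(T)-cP(T)]$ over decoupled policies whose expected occupancy is at most $B$ at every $t\le T$.

**Theorem 1 (Expected number of hits).** *For independent request processes as above, $0<c\le 1$ and $T<\infty$,*
$$\rho_B W_c(T)\le\sup_{\pi\in\Pi}\mathbb E[N^\pi(T)-cP^\pi(T)]\le W_c(T).$$

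*Proof.* Given $\pi$, let each object simulate $\pi$ on its own requests and on private independent copies of the other request processes. The joint law of its requests and sojourns is the same as under $\pi$. This gives a feasible decoupled policy of equal value and proves the second inequality.

Conversely, take a feasible decoupled policy with $\mathbb EP(T)<\infty$, and let it store nothing after $T$. At time $0$, and at each request for $i$, the policy determines the intervals during which $i$ will be stored if no further request for $i$ arrives. Let $\zeta_i$ be independent and uniform on $(0,\delta)$. Move the right endpoint of each such interval earlier by $\zeta_i$. Move its left endpoint later by $\zeta_i$, unless it is the time of the request. Delete intervals that become empty.

This increases neither the occupancy nor the number of prefetches. It also removes fixed endpoints, since request times have no atoms. Almost surely no request falls on a planned right endpoint, so the expected number of hits lost tends to zero as $\delta\downarrow0$. Lemma 1 now gives the first inequality. ∎

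Theorem 1 covers non-stationary traffic such as the shot noise model of [17], but $W_c(T)$ is defined by an optimization. For stationary traffic we construct an explicit bound.

### 2.2 A Single Gap and Its Taut String

Let $F$ be an absolutely continuous distribution function on $(0,\infty)$ with finite mean $\mu$. Put $\bar F=1-F$ and $u^*=\sup\{u:F(u)<1\}$. For $0\le u<u^*$, define
$$x(u)=\int_0^u\bar F(v)\,dv,\qquad L(x(u))=F(u),$$
and set $L(\mu)=1$. Holding an object until age $u$ or its next request takes $x(u)$ units of time on average, and earns a hit with probability $L(x(u))$. The function $L$ is absolutely continuous on $[0,\mu]$. Its slope at $x(u)$ is the hazard rate $F'(u)/\bar F(u)$.

For $c\in[0,1]$, let $U=c+(1-c)L$. A continuous function $G$ on $[0,\mu]$ is *taut* if:

- $G(0)=0$ and $L\le G\le U$, so that $G(\mu)=1$;
- $G$ is convex in a neighborhood of every point where $G>L$;
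- $G$ is concave in a neighborhood of every point where $G<U$.

Thus $G$ is a string pulled tight between $L$ and $U$.

**Lemma 2 (Taut string).** *There is exactly one taut function $G_c$. It is nondecreasing and absolutely continuous, and it depends measurably on $F$.*

The proof is in Appendix 8.2. Clearly $G_0=L$. The least concave majorant of $L$ is taut for $c=1$, so it equals $G_1$. Let $g_c$ be the derivative of $G_c$. For $c>0$ we use the left derivative.

A *plan* is a set of ages $A\subset(0,u^*)$ whose intersection with each $(0,u]$, $u<u^*$, is a finite union of intervals $(a,b]$. Suppose the object is stored at the ages in $A$ until its next request. The probability of a hit and the expected number of prefetches are
$$\operatorname{hit}(A)=\int_A dF,\qquad \operatorname{pre}(A)=\sum_a\bar F(a),$$
where $a$ runs over the positive left endpoints of the components of $A$. We use the convention $0\cdot\infty=0$.

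**Lemma 3 (Value of a plan).**

(i) *For every plan $A$ and every $c\in[0,1]$,*
$$\operatorname{hit}(A)\le c\operatorname{pre}(A)+\int_{x(A)}g_c(x)\,dx. \tag{3}$$

(ii) *Let $c>0$ and $\theta\ge0$. Each of the sets $\{u:g_c(x(u))>\theta\}$ and $\{u:g_c(x(u))\ge\theta\}$ differs by a countable set from a plan for which (3) is an equality. If $c=1$, this plan makes no prefetches.*

(iii) *For every $\theta\ge0$, the integral $\int_0^\mu(g_c-\theta)^+dx$ is nonincreasing in $c\in[0,1]$.*

*Proof.* (i) A component with endpoints $0<a<b$ contributes to $\operatorname{hit}(A)-c\operatorname{pre}(A)$ the amount
$$F(b)-F(a)-c\bar F(a)=L(x(b))-U(x(a))\le G_c(x(b))-G_c(x(a)).$$
A component with $a=0$ contributes $L(x(b))\le G_c(x(b))-G_c(0)$. Summing over the components gives (3).

(ii) Since $c>0$, we have $L<U$ on $[0,\mu)$. Hence $g_c$ is monotone near every point of $[0,\mu)$. By compactness, membership in the level set changes finitely often on each $(0,u]$ with $u<u^*$. Let $A$ consist of the ages $u$ such that the level set contains $(u-\varepsilon,u)$ for some $\varepsilon>0$. This is a plan, and it differs from the level set by a countable set.

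At a left endpoint $a>0$ of a component, the slope is strictly larger just after $x(a)$ than just before. So $G_c$ is not concave near $x(a)$, and therefore $G_c(x(a))=U(x(a))$. Likewise, at a right endpoint $b<u^*$, the function $G_c$ is not convex near $x(b)$, and therefore $G_c(x(b))=L(x(b))$. The last equality also holds when $b=u^*$. All the inequalities in (i) are thus equalities. If $c=1$, then $g_c$ is nonincreasing, so $A$ is empty or an interval starting at $0$.

(iii) Let $c'<c$, and let $A$ be the plan given by (ii) for $\{g_c>\theta\}$. By (ii) and then (i),
$$\int_0^\mu(g_c-\theta)^+=\operatorname{hit}(A)-c\operatorname{pre}(A)-\theta|x(A)|\le\int_{x(A)}(g_{c'}-\theta)\le\int_0^\mu(g_{c'}-\theta)^+.\qquad∎$$

### 2.3 Upper Bound on the Hit Probability for Stationary and Ergodic Arrival Processes

Now let the request processes be independent, stationary and ergodic on the whole line, with rates $\lambda_i\in(0,\infty)$. Put $\Lambda=\sum_i\lambda_i$. Histories include the requests before time $0$. By stationarity, $F_{i,k}$ is a fixed measurable function of the earlier gaps of object $i$, and its mean is almost surely finite. We still assume that it is absolutely continuous.

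Define the hit probability and the number of prefetches per request by
$$h^\pi=\liminf_{T\to\infty}\frac{\mathbb EN^\pi(T)}{\Lambda T},\qquad f^\pi=\limsup_{T\to\infty}\frac{\mathbb EP^\pi(T)}{\Lambda T}.$$
If the fraction of hits converges almost surely to a constant, as in [17], that constant is $h^\pi$ by the $L^1$ ergodic theorem. For $0\le\beta<\infty$, let
$$h^*(\beta)=\sup\{h^\pi:\pi\in\Pi,\ f^\pi\le\beta\}.$$

The *taut hazard rate* of object $i$ is the stationary process
$$\gamma_i^c(t)=g_c\big(x(t-T_{i,k})\big),\qquad T_{i,k}<t\le T_{i,k+1},$$
where $g_c$ and $x$ are built from $F_{i,k}$. Let $M(v)$ be the sum of the $B$ largest coordinates of $v\in[0,\infty)^n$, and define
$$h^{TH}(c)=\frac1\Lambda\,\mathbb E\,M\big(\gamma_1^c(0),\dots,\gamma_n^c(0)\big). \tag{4}$$
Since $\gamma_i^0=\lambda_i^*$, we have $h^{TH}(0)=h^{HR}$; see [7, Theorem 1].

Let $\mathbb E_i^0$ denote Palm expectation at a request for $i$, and let $X$ be the length of the following gap. The inversion formula [2] states that $\mathbb EZ(0)=\lambda_i\mathbb E_i^0\int_0^XZ(u)\,du$ for any nonnegative process $Z$ that is jointly stationary with the requests. Conditioning on the past, we obtain for measurable $\varphi\ge0$
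$$\mathbb E\,\varphi(\gamma_i^c(0))=\lambda_i\,\mathbb E_i^0\int_0^\mu\varphi(g_c(x))\,dx. \tag{5}$$
In particular $\mathbb E\gamma_i^c(0)=\lambda_i$, so (4) is finite.

**Lemma 4 (Upper bound).** *The function $h^{TH}$ is nonincreasing on $[0,1]$. For all $\pi\in\Pi$, $c\in[0,1]$ and $T>0$,*
$$\mathbb EN^\pi(T)\le n+c\,\mathbb EP^\pi(T)+\Lambda T\,h^{TH}(c). \tag{6}$$

*Proof.* As a function of one coordinate $v_i$, $M$ is convex, nondecreasing and piecewise linear. It is therefore a constant plus a nonnegative combination of functions $(v_i-\theta)^+$ with $\theta\ge0$. By (5) and Lemma 3(iii), $\mathbb E(\gamma_i^c(0)-\theta)^+$ is nonincreasing in $c$. The coordinates in (4) are independent, so we may change $c$ in one coordinate at a time. This proves the first claim.

Fix $i$ and $k\ge1$. Condition on the seed, on the entire request processes of the other objects, and on the requests for $i$ up to $T_{i,k}$. By independence, the length $X$ of the next gap still has distribution $F=F_{i,k}$.

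Run $\pi$ on these data with no further request for $i$. Let $A$ be the set of ages $u\in(0,u^*)$ such that $T_{i,k}+u\le T$ and this run stores $i$ at time $T_{i,k}+u$. The set $A$ is fixed by the conditioning. Since $\pi$ is non-anticipative, the actual run agrees with this one at all ages $u\le X$. For each $u<u^*$, the event $X>u$ has positive conditional probability, so $A$ is almost surely a plan.

Consider the part of the gap that lies in $(0,T]$. There, the conditional expected numbers of hits and prefetches of $i$ are $\operatorname{hit}(A)$ and $\operatorname{pre}(A)$. The conditional expected integral of $\gamma_i^c$ over the times when $i$ is stored is
$$\int_Ag_c(x(u))\bar F(u)\,du=\int_{x(A)}g_c(x)\,dx.$$
Apply (3), remove the conditioning, and sum over $k$ and $i$. The first request for each object adds at most one hit. Hence
$$\mathbb EN^\pi(T)\le n+c\,\mathbb EP^\pi(T)+\mathbb E\int_0^T\sum_{i\text{ stored at }t}\gamma_i^c(t)\,dt.$$
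The integrand is at most $M(\gamma_1^c(t),\dots,\gamma_n^c(t))$, and stationarity gives (6). ∎

**Lemma 5 (Attaining the bound).** *For every $c\in(0,1]$ there is $\pi_c\in\Pi$ with $f^{\pi_c}<\infty$ and*
$$h^{\pi_c}-cf^{\pi_c}\ge\rho_B\,h^{TH}(c).$$
*The policy $\pi_1$ is a demand policy.*

*Proof.* Write $\gamma_i=\gamma_i^c(0)$. Let $\theta\ge0$ be the smallest number with $\sum_i\mathbb P(\gamma_i>\theta)\le B$. Then $\sum_i\mathbb P(\gamma_i\ge\theta)\ge B$, so for some $\eta\in[0,1]$,
$$\sum_i\big[\mathbb P(\gamma_i>\theta)+\eta\,\mathbb P(\gamma_i=\theta)\big]=B.$$
Each object chooses, once and independently, the level set $\{g_c\ge\theta\}$ with probability $\eta$ and $\{g_c>\theta\}$ otherwise. In each gap it follows the corresponding plan $A$ of Lemma 3(ii). Let $Y_i$ indicate that object $i$ is stored at time $0$ under this stationary rule. Then $\sum_i\mathbb EY_i=B$, and $(\gamma_i-\theta)Y_i=(\gamma_i-\theta)^+$ almost surely.

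Since $M(v)\le\theta B+\sum_i(v_i-\theta)^+$, equation (5) and Lemma 3(ii) give
$$\Lambda h^{TH}(c)\le\sum_i\mathbb E[\gamma_iY_i]=\sum_i\lambda_i\,\mathbb E_i^0\big[\operatorname{hit}(A)-c\operatorname{pre}(A)\big]. \tag{7}$$
Equality in (3) also shows that $\operatorname{pre}(A)\le1/c$.

Use this rule in the gaps that start after time $0$. The result is a decoupled policy with expected occupancy at most $B$. The endpoints of its sojourns belong to a stationary countable random set, so no fixed time is an endpoint with positive probability.

The gaps of $i$ that start in $(0,T]$ produce on average $\lambda_iT\,\mathbb E_i^0\operatorname{hit}(A)$ hits and $\lambda_iT\,\mathbb E_i^0\operatorname{pre}(A)$ prefetches. At most one of these hits occurs after $T$. Let $\pi_c$ be the policy given by Lemma 1. Then
$$\Lambda h^{\pi_c}\ge\rho_B\sum_i\lambda_i\mathbb E_i^0\operatorname{hit}(A),\qquad \Lambda f^{\pi_c}\le\rho_B\sum_i\lambda_i\mathbb E_i^0\operatorname{pre}(A),$$
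and (7) gives the claim. For $c=1$ the plans make no prefetches. ∎

We can now prove the main result.

**Theorem 2 (Stationary hit probability).** *Let the request processes be independent, stationary and ergodic, and have hazard rates. Let $\Phi$ and $\rho_B$ be given by (2) and (4). Then for every $\beta\in[0,\infty)$,*
$$\rho_B\,\Phi(\beta)\le h^*(\beta)\le\Phi(\beta)\le h^{HR}.$$
*Moreover $\Phi(0)=h^{TH}(1)$, and*
$$\rho_B\,h^{TH}(1)\le\sup_{\pi\text{ demand}}h^\pi\le h^{TH}(1).$$

*Proof.* Dividing (6) by $\Lambda T$ gives $h^\pi\le h^{TH}(c)+cf^\pi$ for every $c$. Hence $h^*(\beta)\le\Phi(\beta)$. Taking $c=0$ in (2) gives $\Phi(\beta)\le h^{HR}$. Since $h^{TH}$ is nonincreasing, $\Phi(0)=h^{TH}(1)$. The policy $\pi_1$ gives the lower bounds for demand policies and for $\beta=0$.

Let $\beta>0$. The function $h^*$ is nondecreasing. It is also concave, because the seed can choose between two policies at time $0$. So there is $c\ge0$ such that
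$$h^*(\beta)\ge h^\pi-cf^\pi+c\beta\quad\text{whenever }f^\pi<\infty.$$

- If $0<c\le1$, the policy $\pi_c$ gives $h^*(\beta)\ge\rho_Bh^{TH}(c)+c\beta\ge\rho_B\Phi(\beta)$.
- If $c>1$, the policy $\pi_1$ gives $h^*(\beta)\ge\rho_Bh^{TH}(1)+\beta\ge\rho_B\Phi(\beta)$.
- If $c=0$, the policy $\pi_\varepsilon$ gives $h^*(\beta)\ge\rho_Bh^{TH}(\varepsilon)\ge\rho_B(\Phi(\beta)-\varepsilon\beta)$, and we let $\varepsilon\downarrow0$. ∎

**Remark 1.** The bound depends only on the laws (5) of the individual objects. Indeed,
$$\Lambda h^{TH}(c)=\int_0^\infty\mathbb E\min\Big\{B,\ \sum_i\mathbf 1(\gamma_i^c(0)>\theta)\Big\}\,d\theta.$$
The indicators are independent. Given their probabilities, the integrand takes $O(nB)$ operations to evaluate.

**Remark 2.** The constant $40$ in (2) serves to establish the exact order of the gap. At practical cache sizes the other term is the better one. For example, $\rho_B>0.959$ at $B=10^4$ and $\rho_B>0.995$ at $B=10^6$.

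### 2.4 The Order of the Gap

**Theorem 3 (Worst-case gap).** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For every $B\ge1$ and $c\in(0,1]$, there are independent stationary renewal request processes such that*
$$h^\pi-cf^\pi\le\Big(1-\frac\kappa{\sqrt B}\Big)h^{TH}(c)\quad\text{for all }\pi\in\Pi.$$
*In particular, for the processes corresponding to $c=1$, $h^*(0)\le(1-\kappa/\sqrt B)\,\Phi(0)$.*

*Proof.* Take $B$ Poisson objects of rate $2\varepsilon$. Add $\lceil B/(2\varepsilon)\rceil$ renewal objects whose hazard rate is $3\varepsilon$ up to age $1$ and $\varepsilon$ afterwards. All hazard rates are nonincreasing, so each $L$ is concave and hence taut. Thus $\gamma_i^c=\lambda_i^*$.

Let $J(t)$ be the minimum of $B$ and the number of objects with hazard rate $3\varepsilon$ at time $t$. The $B$ largest hazard rates sum to $\varepsilon(2B+J(t))$. So $\Lambda h^{TH}(c)\le3\varepsilon B$.

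As $\varepsilon\downarrow0$, each added object has age at most $1$ at a given time with probability $\varepsilon(1+o(1))$. This happens at both times $0$ and $1$ with probability $O(\varepsilon^2)$. The Poisson limit theorem gives
$$\mathbb E|J(1)-J(0)|\to\delta_B:=\mathbb E\big|\min(Z,B)-\min(Z',B)\big|,$$
where $Z$ and $Z'$ are independent Poisson variables with mean $B/2$. We have $0<\delta_B\le\sqrt B$, and $\delta_B\sim\sqrt{2B/\pi}$ by the central limit theorem. Hence $\kappa=\inf_B\delta_B/(9\sqrt B)$ lies in $(0,1)$.

Fix $\pi$. We may assume $cf^\pi\le h^\pi$, since otherwise the claim is trivial. Then $\Lambda f^\pi\le3\varepsilon B/c$. Let $C(t)$ be the number of Poisson objects in the cache. The hazard rates of the stored objects sum to at most
$$\varepsilon\big[2C+(B-C)+2\min(J,B-C)\big]=\varepsilon(2B+J-D),\qquad D=|J+C-B|.$$
The expected number of hits is the expected time integral of this sum of hazard rates [7, Lemma 2]. Therefore
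$$\mathbb EN^\pi(T)\le\Lambda T\,h^{TH}(c)-\varepsilon\int_0^T\mathbb ED(t)\,dt. \tag{8}$$

The process $C$ starts at $0$ and increases only through a request for a Poisson object or a prefetch. Its expected total variation on $[0,T]$ is therefore at most $4\varepsilon BT+2\,\mathbb EP^\pi(T)$. By the triangle inequality,
$$D(t)+D(t+1)\ge|J(t+1)-J(t)|-|C(t+1)-C(t)|.$$
Integrating over $[0,T-1]$ gives
$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb ED(t)\,dt\ge\frac12\,\mathbb E|J(1)-J(0)|-\varepsilon B\Big(2+\frac3c\Big).$$
The right side is at least $\delta_B/3$ when $\varepsilon$ is small enough in terms of $B$ and $c$. By (8),
$$\Lambda h^\pi\le\Lambda h^{TH}(c)-\frac{\varepsilon\delta_B}3\le\Big(1-\frac{\delta_B}{9B}\Big)\Lambda h^{TH}(c).\qquad∎$$

## 3 Variable Size Objects

Let object $i$ have size $s_i>0$, put $s_{\max}=\max_is_i$, and let the capacity be a real number $B$ with $0<B<\sum_is_i$. Policies store whole objects. The requests are as in Section 2.3.

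Count each hit and each prefetch of object $i$ with a weight $w_i>0$, and replace $\Lambda$ by $\sum_iw_i\lambda_i$. The choice $w_i=1$ gives the object hit probability, and $w_i=s_i$ gives the byte hit probability. In (4), replace $M$ by the value of the fractional knapsack problem,
$$M(v)=\max\Big\{\sum_iw_iv_iy_i:\ \sum_is_iy_i\le B,\ 0\le y_i\le1\Big\}.$$
For these two choices of weights, $h^{TH}(0)$ is the bound given in [17] by the rules HR-VC and HR-VB, respectively.

**Theorem 4 (Object and byte hit probability).** *With these definitions and the request assumptions of Theorem 2, for every $\beta\in[0,\infty)$,*
$$\Big(1-40\sqrt{s_{\max}/B}\Big)^+\Phi(\beta)\le h^*(\beta)\le\Phi(\beta)\le h^{TH}(0).$$
*Moreover $\Phi(0)=h^{TH}(1)$, and at $\beta=0$ a demand policy achieves the lower bound.*

*Proof.* Rescale sizes so that $s_{\max}=1$. The new $M$ is convex, nondecreasing and piecewise linear in each coordinate. It bounds $\sum_{i\in S}w_iv_i$ for every set $S$ that fits in the cache. So the proof of Lemma 4 applies, with $\sum_iw_i$ in place of $n$.

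In Lemma 5, give object $i$ the threshold $\theta s_i/w_i$, and choose $\theta$ and $\eta$ so that $\sum_is_i\mathbb EY_i=B$. The inequality
$$M(v)\le\theta B+\sum_i(w_iv_i-\theta s_i)^+$$
gives the weighted form of (7). Now use the second part of Lemma 1. The proof of Theorem 2 is unchanged. ∎

## 4 Specific Request Arrival Processes

In this section the objects have equal sizes. Their requests are independent stationary renewal processes whose gaps have densities.

### 4.1 Decreasing Hazard Rates

Suppose that all hazard rates are nonincreasing, as for exponential, hyperexponential and heavy-tailed generalized Pareto gaps. Then each $L$ is concave and $G_c=L$ for every $c$. Hence $\Phi(\beta)=h^{HR}$ for every $\beta$.

Here the bound itself does not change, but Theorem 2 shows that a demand policy achieves $\rho_Bh^{HR}$. This holds for every finite catalog, and the objects may have unrelated distributions.

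### 4.2 Increasing Hazard Rates and NBUE Distributions

A distribution is *new better than used in expectation* (NBUE) if $\int_u^\infty\bar F\le\mu\bar F(u)$ for all $u$. This class contains every distribution with nondecreasing hazard rate, such as the uniform and Erlang distributions. Let STATIC be the policy that loads the $B$ objects with the largest rates at their first requests and keeps them.

**Corollary 1.** *If all gap distributions are NBUE and $\lambda_1\ge\cdots\ge\lambda_n$, then*
$$h^*(0)=\Phi(0)=\frac1\Lambda\sum_{i=1}^B\lambda_i.$$
*Thus STATIC is exactly optimal among all non-anticipative demand policies.*

*Proof.* The NBUE condition reads $\mu-x\le\mu(1-L(x))$, that is, $L(x)\le x/\mu$. Hence $G_1(x)=x/\mu$ and $\gamma_i^1\equiv\lambda_i$. STATIC attains the resulting bound. ∎

### 4.3 Uniform Inter-request Times

Let the gaps be uniform on $(0,b)$. In the coordinate $z=x/\mu$, and with $y=1-c$,
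$$L=1-\sqrt{1-z},\qquad U=1-y\sqrt{1-z}.$$
Both curves are convex. The taut string follows the tangent from the origin to $U$, and then follows $U$. Write $y=2w/(1+w^2)$ with $w\in[0,1]$. The point of contact is $z=1-w^2$, and the tangent has slope $(1+\sqrt{1-y^2})/2$. The taut hazard rate at age $u$ is therefore
$$\max\Big\{\frac{1+\sqrt{c(2-c)}}b,\ \frac{1-c}{b-u}\Big\}.$$

Take $n$ such objects and let $n\to\infty$ with $B/n\to\alpha\in(0,1)$. The string is convex, so by (5) and the law of large numbers, $h^{TH}(c)$ tends to its increment over $1-\alpha\le z\le1$. This increment is
$$\begin{cases}1-\tfrac12(1-\alpha)\big(1+\sqrt{1-y^2}\big),& y\le2\sqrt\alpha/(1+\alpha),\\[2pt] y\sqrt\alpha,&\text{otherwise.}\end{cases}$$
The convergence is uniform in $c$, because the functions are monotone and the limit is continuous. For $\beta\le\sqrt\alpha$, the limiting infimum in (2) is attained at $y=\beta/\sqrt{\beta^2+(1-\alpha)^2/4}$. Since $\rho_B\to1$, Theorem 2 gives the exact limiting trade-off
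$$h^*(\beta)\to\frac{1+\alpha}2+\beta-\sqrt{\beta^2+\frac{(1-\alpha)^2}4},\qquad0\le\beta\le\sqrt\alpha.$$
It rises from $\alpha$ at $\beta=0$ to the HR value $\sqrt\alpha$ at $\beta=\sqrt\alpha$. For a cache holding 1% of a large catalog, the HR bound is about 10%, while the best demand policy achieves 1%.

## 5 Comparison with Earlier Bounds

For demand policies one can take the smaller of the HR bound and Bélády's bound. Even this minimum is not within any constant factor of the optimum.

**Proposition 1.** *Let $B\ge2$, and let $r\ge8$ be a multiple of $4$. There are independent, identically distributed stationary renewal request processes for equal size objects such that*
$$h^*(0)=\Phi(0)=\frac{16}{r^2},\qquad h^{HR}\ge\frac12,\qquad h^{\text{Bélády}}\ge\frac1{2r}.$$

*Proof.* Put $p=1/r$ and $n=Br^2/16$. With probability $p$, a gap is *short* and uniform on $[p,p+p^2]$. Otherwise it is uniform on $[1-p^2,1]$. Then $1/2\le\mu\le1$.

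This distribution is NBUE. For $u\le p$ we have $F(u)=0$. For $p\le u\le1-p^2$ we have $F(u)\le p\le x(u)/\mu$. For larger $u$, the remaining time is at most $p^2\le\mu$. Corollary 1 gives $h^*(0)=\Phi(0)=B/n$.

By independence, at a request for one object the other objects have their stationary laws. Each has a positive hazard rate with probability at most $2p^2/\mu\le4p^2$. Since $4p^2n=B/4$, Markov's inequality shows that fewer than $B$ of them do so with probability at least $1/2$. The requested object almost surely has a positive hazard rate, so HR-E then scores a hit.

For Bélády's bound, consider the following offline demand policy. It keeps an object throughout a short gap if fewer than $B-1$ other objects are in short gaps when that gap begins. This uses at most $B-1$ slots. The last slot receives every other requested object, so the policy is valid even when admission is mandatory. An object is in a short gap with stationary probability at most $2p^2/\mu\le4p^2$. Since $B/4\le(B-1)/2$, a short gap is kept with probability at least $1/2$. The hit probability is thus at least $p/2$, and Bélády's algorithm does at least as well. ∎

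## 6 Related Literature

The HR bound and its knapsack versions are due to Panigrahy et al. [17]. The closest later work is by Carrasco, Ferragut and Paganini [7]. They prove optimality of the HR rule among stationary causal policies and find its large scale limit for renewal scale families. In that limit, they show that timer-based caching is optimal for decreasing hazard rates, and timer-based prefetching for increasing ones. Prefetches are free in their model. Ferragut, Rodríguez and Paganini [11] optimize timer policies under an average occupancy constraint, and find the static policy best in that class for increasing hazard rates. Corollary 1 extends this conclusion to NBUE distributions and all demand policies.

Relaxing a capacity constraint to hold on average goes back at least to Whittle [19]. In caching it is used by Bilardi and Versaci [6], who compose single-item solutions for hidden Markov traces, and by Chawla and Christou [8] for Poisson requests with predictions. Beckmann and Sanchez [5] rank objects by weighing expected hits against the cache time they consume. Lund, Phillips and Reingold [13] and Pabbaraju and Vakilian [16] approximate the optimal online number of *misses* within a constant factor. They allow dependence between objects, and their guarantees are not comparable with ours on hits.

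The curve $L$ is the inverse of the total time on test transform [3]. Passing to its concave majorant is the ironing of Myerson [15]. At $c=1$, the argument of Lemma 4 is in the spirit of Weber's proof of the Gittins index theorem [18]. Taut strings and their link with total variation penalties are classical in statistics [9, 14]. What we add is the strip $L\le G\le c+(1-c)L$, which prices prefetches exactly, and the resulting two-sided bound.

Lemma 1 is a contention resolution scheme for a reusable resource. Its $\sqrt{\ln B/B}$ term comes from random discarding, as used by Feng, Niazadeh and Saberi [10]. Aminian, Niazadeh and Nuti [1] obtain the ratio $1-\sqrt{2/(\pi B)}+O(1/B)$ for Poisson arrivals, and report an extension to non-homogeneous Poisson arrivals. Their constant is much better than ours, but their model does not cover the present one, in which the successive sojourns of an object may be arbitrarily dependent. We handle this dependence with a decomposition over time scales, adapted from the chaining method for stochastic processes [12].

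## 7 Conclusion

For independent, stationary and ergodic requests with hazard rates, the taut hazard rate gives an upper bound for every prefetching budget. The bound never exceeds the HR bound. For equal size objects it determines the optimal hit probability up to a relative error of order $1/\sqrt B$, and this order is exact for the bound in the worst case.

The policies constructed here serve to prove that the bound is nearly attained, and we make no claim about their running time. Natural next questions are the best constant in the gap and a similar guarantee for requests that are dependent across objects.

## 8 Appendix

### 8.1 Proof of Lemma 1

Cut each sojourn of the decoupled policy at the requests for its object, and call the resulting intervals $(a,b]$ *claims*. Each hit is the right endpoint of exactly one claim of its object. The prefetches correspond to the claims that do not start at a request. Claims of different objects are independent. No fixed time is an endpoint with positive probability, so almost surely different objects have no endpoint in common.

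We will grant or refuse each claim at its start, using only what has happened by then. An object is stored exactly during its granted claims. It suffices to respect the capacity and to grant each claim of $i$ with probability exactly $\rho$, given the requests and the seed of $i$. Here $\rho$ is the factor in the lemma.

In fact a probability of *at least* $\rho$ suffices. By independence, this conditional probability $p$ depends only on the claims of $i$ up to the time of the decision. We may then confirm a grant with probability $\rho/p$, using an extra coin that has no effect on later decisions.

**Step 1: a simple rule for equal sizes.** Keep each claim independently with probability $r$. Grant a kept claim if fewer than $B$ kept claims of other objects contain its starting time. This respects the capacity: among the granted claims that contain a given time, the last one to start has counted all the others.

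The count is a sum of independent indicators with mean at most $rB$. With $r=1/2$, Markov's inequality gives a grant probability of at least $1/4$. Chernoff's bound shows that the count reaches $B$ with probability at most $(re^{1-r})^B\le e^{-B(1-r)^2/2}$. With $r=1-\sqrt{\ln B/B}$, the grant probability is at least $1-(1+\sqrt{\ln B})/\sqrt B$.

It remains to obtain $1-40/\sqrt B$ for sizes $s_i\le1$. We may assume $B>1600$.

**Step 2: measuring turnover.** Keep each claim independently with probability $1-22/\sqrt B$, and refuse the others. From now on, "claim" means kept claim. Let $Y_j(t)$ indicate that a claim of $j$ contains $t$, and put
$$Q(t)=\sum_js_jY_j(t),\qquad q(t)=\mathbb EQ(t),\qquad X(t)=Q(t)-q(t).$$
Then $X(0)=0$ and $q(t)\le B_0:=B-22\sqrt B$. Note that $B_0\ge B/16$.

For $u\le v$, let $q(u,v)$ be the expected total size of the claims that contain both $u$ and $v$. Define
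$$m(u,v)=\max_{u\le t\le v}q(t)-q(u,v).$$
Endpoints are locally finite and have no fixed atoms, so $m$ is continuous by dominated convergence. Also $m(t,t)=0$, $m\le B$, and $m$ does not decrease when the interval is enlarged.

For $u\le v\le w$ we have
$$\max_{[u,w]}q\le\max_{[u,v]}q+\max_{[v,w]}q-q(v),\qquad q(u,w)\ge q(u,v)+q(v,w)-q(v).$$
Hence $m(u,w)\le m(u,v)+m(v,w)$. Finally, since $s_j\le1$,
$$\sum_j\operatorname{Var}\big(s_j(Y_j(v)-Y_j(u))\big)\le q(u)+q(v)-2q(u,v)\le2m(u,v). \tag{9}$$

**Step 3: deterministic grids.** Put $m_k=16^{-k}B$, and let $K$ be the largest integer with $m_K\ge\sqrt B$. Then $K\ge1$, $m_K<16\sqrt B$, and $2K+3\le16^K\le\sqrt B$.

For $1\le k\le K$, grid $k$ starts at $0$. The point following a grid point $u$ is the first $v$ with $m(u,v)=m_k$, if there is one. Each grid is locally finite, because $m$ is uniformly continuous on compact sets.

For $t\ge0$, let $t_k$ be the second last point of grid $k$ in $[0,t]$, or $0$ if there is only one such point. Set $t_0=0$. By Step 2,
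$$m(t_k,t)\le2m_k,\qquad\text{and}\qquad m(t_k,t)\ge m_k\ \text{ unless }t_k=0. \tag{10}$$
Since $m_{k-1}>2m_k$, it follows that $t_0\le t_1\le\cdots\le t_K\le t$.

For a time $a$, define the deterministic set
$$\mathcal P_k(a)=\{(t_{k-1},t_k):\ t\text{ satisfies }t_k\le a\le t\}.$$
It has at most three elements. Indeed, the admissible $t$ form an interval starting at $a$. For each of them, $(a,t]$ contains at most one point of grid $k$. For $k\ge2$ it also contains at most one point of grid $k-1$, because $m(a,t)\le2m_k<m_{k-1}$. So the pair changes at most twice as $t$ grows.

**Step 4: the rule.** Put $\sigma_k=2^{4-k}\sqrt B$, so that $\sum_{k\ge1}\sigma_k=16\sqrt B$. Define
$$e_k(u,v)=\big(X(v)-X(u)-\sigma_k-2\big)^+,\qquad y(a)=\sum_{k=1}^K\frac2{m_k}\max_{(u,v)\in\mathcal P_k(a)}e_k(u,v).$$
The value $y(a)$ is known at time $a$. Give each claim an independent uniform variable $\zeta\in(0,1)$. A claim starting at $a$ is *marked* if $\zeta\le y(a)$. The purpose of marking is to cancel an unusually large rise of $X$ at one scale by refusing claims that start soon afterwards.

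Grant a claim if it is unmarked and the unmarked claims of other objects that contain its start have total size at most $B-1$. As in Step 1, the capacity is respected.

**Step 5: the probability of refusal.** Condition on the requests, seed and claims of object $i$, and write $\mathbb P'$ and $\mathbb E'$ for the conditional law. Fix a claim of $i$ and let $t$ be its start. We show that it is refused with probability at most $18/\sqrt B$.

Let $(u,v)\in\mathcal P_k(t)$. Object $i$ contributes at most $2$ to $X(v)-X(u)$. The contribution $W$ of the other objects is a sum of independent centered variables bounded by $2$ in absolute value. By (9) and (10), its variance is at most $4m_{k-1}=64m_k$. Hence
$$\mathbb E'W^4\le3(64m_k)^2+4(64m_k)\le2^{14}m_k^2.$$
Using $(x-\sigma)^+\le x^4/(8\sigma^3)$, we get
$$\mathbb E'\Big[\frac{2e_k(u,v)}{m_k}\Big]\le\frac{2^{12}m_k}{\sigma_k^3}=\frac{2^{-k}}{\sqrt B}. \tag{11}$$
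So our claim is marked with probability at most $3/\sqrt B$.

Now write
$$e_k=e_k(t_{k-1},t_k),\qquad e=\sum_ke_k,\qquad z_k=\frac{2e_k}{m_k},\qquad z=\sum_kz_k,\qquad d=B_0-q(t)\ge0.$$
Let $V_k$ be the total size of the claims of other objects that contain $t$ and start at or after $t_k$. We exclude three bad events.

(a) *The event $z>1$.* By (11), $\mathbb E'z\le1/\sqrt B$. So this event has probability at most $1/\sqrt B$.

(b) *The event $X(t)-X(t_K)>4\sqrt B+2$.* By (9), (10) and Chebyshev's inequality, its probability is at most $4m_K/(16B)\le4/\sqrt B$.

(c) *The event that $V_k+d<m_k/2$ for some $k\in\{1,\dots,K\}$.* Leaving out object $i$ lowers the mean by at most $1$, so
$$\mathbb E'V_k+d\ge B_0-q(t_k,t)-1\ge m_k-1.$$
The last inequality follows from (10) if $t_k>0$. If $t_k=0$, it follows from $q(0,t)=0$ and $B_0\ge m_1$. The variance of $V_k$ is at most its mean, which is at most $m(t_k,t)\le2m_k$. Since $m_k\ge40$, Chebyshev's inequality gives
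$$\mathbb P'(V_k+d<m_k/2)\le\frac{2m_k}{(m_k/2-1)^2}\le\frac9{m_k}.$$
The sum over $k$ is at most $9\cdot\frac{16}{15}/\sqrt B=9.6/\sqrt B$.

Condition further on all claims, and suppose that none of (a)–(c) occurs. Consider a claim of another object that contains $t$ and starts at $a$. Put $p=\sum_{k:\,t_k\le a}z_k$. For each $k$ in this sum, $(t_{k-1},t_k)\in\mathcal P_k(a)$. Hence $p\le\min\{1,y(a)\}$.

Let $D$ be the total size of those among these claims for which $\zeta\le p$. All of them are marked. The conditional mean of $D$ is
$$\sum_kz_kV_k\ge\sum_kz_k\Big(\frac{m_k}2-d\Big)\ge e-d.$$
Write this mean as $e-d+\xi$ with $\xi\ge0$. The conditional variance of $D$ is at most its mean, and $e\le zm_1/2=zB/32$. So the conditional probability that $D<e-d-\sqrt B$ is at most
$$\frac{e+\xi}{(\xi+\sqrt B)^2}\le\frac z{32}+\frac1{4\sqrt B}.$$
After averaging, this contributes less than $0.4/\sqrt B$.

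If this last event does not occur either, the unmarked claims of other objects that contain $t$ have total size at most
$$\begin{aligned}Q(t)-D&=q(t)+\sum_{k=1}^K\big(X(t_k)-X(t_{k-1})\big)+\big(X(t)-X(t_K)\big)-D\\&\le(B_0-d)+(16\sqrt B+2K+e)+(4\sqrt B+2)-(e-d-\sqrt B)\\&=B-\sqrt B+2K+2\ \le\ B-1.\end{aligned}$$
Our claim is then granted unless it is marked. Its probability of refusal is therefore at most
$$\frac{3+1+4+9.6+0.4}{\sqrt B}=\frac{18}{\sqrt B}.$$
Including the discarding in Step 2, each original claim is granted with conditional probability at least
$$\Big(1-\frac{22}{\sqrt B}\Big)\Big(1-\frac{18}{\sqrt B}\Big)\ge1-\frac{40}{\sqrt B}.\qquad∎$$

### 8.2 Proof of Lemma 2

**Existence.** Let $\mathcal K$ be the set of nonnegative $g\in L^1(0,\mu)$ such that $G(x)=\int_0^xg$ satisfies $L\le G\le U$, and
$$\int_0^\mu(g-\theta)^+\le\int_0^\mu(L'-\theta)^+\quad\text{for all }\theta\ge0. \tag{12}$$
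This set contains $L'$ and is convex and closed. It is uniformly integrable by (12), and hence weakly compact by the Dunford–Pettis theorem. The length $\int_0^\mu\sqrt{1+g^2}$ is convex and continuous on $L^1$, so it is weakly lower semicontinuous and attains its minimum on $\mathcal K$. Let $G$ correspond to a minimizer. It is nondecreasing and absolutely continuous.

Suppose $G(x_0)>L(x_0)$. Choose a closed interval $I$, a neighborhood of $x_0$ in $[0,\mu]$, with $\min_IG>\max_IL$. If $G$ is not convex on $I$, there is a subinterval in whose interior $G$ lies strictly above its chord. Replace $G$ there by the chord. The new function stays between $L$ and $U$, has nonnegative slope, and satisfies (12) by Jensen's inequality. It is strictly shorter, which is a contradiction. So $G$ is convex on $I$. The symmetric argument gives concavity near every point where $G<U$. Hence $G$ is taut.

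**Uniqueness and measurability.** Take two distributions and rescale the domains of their curves to $[0,1]$. Let $G$ and $\tilde G$ be taut for $L$ and $\tilde L$, and put $\delta=\|L-\tilde L\|_\infty$. Then also $\|U-\tilde U\|_\infty\le\delta$.

Suppose that $\max(G-\tilde G)>\delta$, and let $x_0$ be the leftmost maximizer. It is an interior point, since $G=\tilde G$ at both ends. At $x_0$,
$$G>\tilde L+\delta\ge L,\qquad\tilde G<U-\delta\le\tilde U.$$
So $G-\tilde G$ is convex near $x_0$. A convex function with an interior maximum is constant, which contradicts the choice of $x_0$. By symmetry,
$$\|G-\tilde G\|_\infty\le\|L-\tilde L\|_\infty.$$
This proves uniqueness. It also shows that the rescaled string depends continuously on the rescaled curve $L$. Since that curve and $\mu$ are measurable functions of $F$, so is $G$. ∎
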